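\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\msC}{\mathscr{C}}
\newcommand{\msE}{\mathscr{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\hd}{\widehat{\delta}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\TV}{TV}
\title{\bf On the limits of local analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.}
The local analysis of a conic condition number on $\R^{N+1}$ is its expected
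logarithm around a base point, as a function of the size of the perturbation.
When the ill-posed inputs are the real zeros of a form of degree at most $d$ and
the base point has condition $1<\kappa<\infty$, we describe all the functions that
occur, up to an additive $\Oh(\ln N)$, for uniform and for Gaussian perturbations.
We deduce that, for $\kappa$ large enough, the least worst-case error of a family
of upper bounds of pseudo-dimension less than $k$ is
$\big(\ln d-\frac1{N-1}\ln_+\frac kd\big)_++\Oh(\ln N)$. We also find, for large
$d$, how many times a local analysis can oscillate between two levels.}
\end{quote}

\section{Introduction}

In 1988 J.~Demmel~\cite{Demmel} showed that the average behavior of a
{\em conic condition number}
$$
  \msC(x)=\frac{\|x\|}{\dist(x,\Sigma)},\qquad x\in\R^{N+1},
$$
can be bounded knowing little more than the degree of the cone $\Sigma$ of
ill-posed inputs. Twenty years later P.~B\"urgisser, F.~Cucker and
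M.~Lotz~\cite{BCL} did the same for the smoothed analysis of D.~Spielman and
S.H.~Teng~\cite{ST}, in which one averages over perturbations of the worst base
point. F.~Cucker and T.~Krick~\cite{CK} then proposed to keep the base point
$\bar x\in\IS^N$ fixed. Their {\em local analysis} deals with the function
$$
  L_\Sigma(\theta):=\Exp_\theta\ln\msC(x),\qquad 0<\theta\le\frac\pi2,
$$
where $x$ is uniform in the cap $B_\IS(\bar x,\theta)$, and with its counterpart
for the Gaussian $N(\bar x,\sigma^2\mathrm{Id})$.

Write $\kappa=\msC(\bar x)$ and let $\alpha$ be the angle between the lines $\R x$
and $\R\bar x$. The triangle inequality gives $1/\msC(x)\le\sin\alpha+1/\kappa$.
Hence $L_\Sigma$ is never smaller than
\begin{equation}\label{eq:B}
  B(\theta):=\Exp_\theta\ln\frac1{\sin\alpha+1/\kappa}
  =\ln\frac1{\sin\theta+1/\kappa}+\Oh(1),
\end{equation}
and what remains to be understood is the {\em excess} $X_\Sigma:=L_\Sigma-B$. If
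$\Sigma$ lies in a hypersurface of degree $d$, then~\cite[Thm.~3.1]{CK} yields
\begin{equation}\label{eq:CK}
  0\le X_\Sigma(\theta)\le\ln(Nd)+\Oh(1),
\end{equation}
together with $X_\Sigma(\theta)=\Oh(1)$ for $\sin\theta\le1/(2\kappa+1)$.

This bound uses a single number attached to the base point, and it leaves a gap of
$\ln(Nd)$. One may hope to narrow the gap with a few more numbers: the
multiplicity or the curvatures of $\Sigma$ near $\bar x$, the distances to its
singular strata, and so on. The purpose of this paper is to measure what can be
gained in this way, whichever numbers are chosen.

Fix $N,d\ge2$ and $1<\kappa<\infty$. Let $\mcA=\mcA(N,d,\kappa)$ be the class of
real zero sets $\Sigma$ of non-zero forms of degree at most $d$ for which
$\msC(\bar x)=\kappa$. We say that a family $\mcH$ of real functions of $\theta$
has {\em error at most $E$} if for every $\Sigma\in\mcA$ there is $H\in\mcH$ with
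$$
  L_\Sigma(\theta)\le H(\theta)\le L_\Sigma(\theta)+E\qquad\text{for all }\theta.
$$
The family may depend on $N,d,\kappa$ in any way, and $H$ may be selected with full
knowledge of $\Sigma$. We count the degrees of freedom of $\mcH$ by its
{\em pseudo-dimension}, as Maiorov and Ratsaby~\cite{MR} do in approximation
theory. This is the largest $k$ for which there are $\theta_1,\dots,\theta_k$ and
thresholds $h_1,\dots,h_k$ such that $\{i:H(\theta_i)\ge h_i\}$ runs over all
subsets of $\{1,\dots,k\}$ as $H$ runs over $\mcH$. The bound of~\cite{CK} is a
single function and has pseudo-dimension $0$. A family with fewer than $2^k$
members, or an affine space of functions of dimension less than $k$, has
pseudo-dimension less than $k$. A formula with real parameters, built from
arithmetic operations, comparisons and exponentials, has pseudo-dimension
polynomial in its length~\cite{KM}. Let $\msE_k$ be the infimum of the errors of
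the families of pseudo-dimension less than $k$, and put
$$
  \Phi(k):=\Big(\ln d-\frac1{N-1}\ln_+\frac kd\Big)_+ ,
$$
where $v_+=\max\{v,0\}$ and $\ln_+v=(\ln v)_+$. We prove the following, for both
kinds of perturbation.

\begin{description}
\item[(LL1)] {\em All local analyses.} Up to $\Oh(\ln N)$, the functions $X_\Sigma$
with $\Sigma\in\mcA$ are exactly the members of an explicit convex class. Its
definition involves no geometry, and its only global constraint is that a certain
total variation be at most $d^N$ (Theorem~\ref{thm:all}).

\item[(LL2)] {\em The price of accuracy.} If $\ln\kappa\ge c_0k\ln\ln(Nd)$, for an
absolute constant $c_0$, then $\msE_k=\Phi(k)+\Oh(\ln N)$
(Theorem~\ref{thm:price}). Thus $d$ degrees of freedom reduce the gap
in~\eqref{eq:CK} by $\Oh(\ln N)$ only, and $\Phi$ drops to $\frac12\ln d$ only at
$k=d^{(N+1)/2}$.

\item[(LL3)] {\em Oscillations.} For fixed $N$ and $0<\beta<\beta'<1$, and
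$d\to\infty$, the largest number of times that an excess can climb from
$\beta\ln d$ to $\beta'\ln d$, over all $\kappa$, is of order
$$
  d^{\,1+(N-1)\frac{1-\beta'}{1-\beta}}
$$
(Theorem~\ref{thm:osc}).
\end{description}

The term $\Oh(\ln N)$, whose constant we do not determine, makes these statements
informative when $d$ exceeds a fixed power of $N$. For smaller degrees $d\ge10$,
Theorem~\ref{thm:small} gives a lower bound that loses only an absolute constant.
It implies, for the same $\kappa$, that
\begin{equation}\label{eq:lnln}
  \msE_k\ge\ln(d\sqrt N)-\frac32\ln\ln k-\Oh(1)
\end{equation}
whenever $2\le\lceil\ln k\rceil\le\min\{N,d/12\}$. All our examples satisfy the
hypotheses of~\cite{CK}. In our upper bounds, however, we use that $\Sigma$ is an
algebraic set and not merely a subset of one.

The tube estimates behind~\eqref{eq:CK} have been extended to higher
codimension~\cite{Lotz,BL,ZK}, to other radial perturbations~\cite{CHL} and to
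Pfaffian sets~\cite{LL}. These works give upper bounds for one size of perturbation
at a time. We know of no earlier description of the values that one set $\Sigma$
can take at different sizes, and of no lower bound of the kind in {\bf (LL2)}.

Our proofs show that, for the purposes of local analysis, an algebraic set of
degree $d$ is the same thing as a union of about $d^N$ arbitrary segments pointing
at $\bar x$. Several tools are borrowed. Counting connected components in the cells
of a grid is the method of Vitushkin and Yomdin~\cite{YC}. Randomly shifted and
compressed quadtrees come from computational geometry~\cite{HP}. Approximating a
set by deforming a sum of squares is a classical device, used for tubes
in~\cite{BL}. The passage to Gaussians relies on~\cite[Prop.~4.2]{CK}.

\section{Notations and preliminaries}

We put $n:=N-1$ and $J:=\lfloor\log_2d\rfloor$. The letter $c$ denotes absolute
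positive constants, which may change from line to line. The constants in
$\Oh(\cdot)$ and $\asymp$ are absolute too, and $\Oh(\cdot)$ bounds an absolute
value. We write $\TV$ for the total variation of a function of one variable and
$\mu$ for the uniform probability measure on $\IS^n\subset\R^N$.

We take $\bar x=(1,0,\dots,0)$. Almost every $x$ is proportional to a unique
$(1,z)$, and we write
$$
  z=e^tu,\qquad t\in\R,\quad u\in\IS^n,\qquad\text{so that}\quad e^t=\tan\alpha .
$$
The {\em cylindrical distance} between $(t,u)$ and $(t',u')$ is
$\e=\max\{|t-t'|,\|u-u'\|\}$. It compares with $\e'=\|z-z'\|/\|z\|$ as follows:
\begin{equation}\label{eq:cyl}
  \e\le1\ \Rightarrow\ \e'\le e\,\e,\qquad\qquad
  \e'\le\tfrac12\ \Rightarrow\ \e\le2\e'.
\end{equation}
For $\Gamma\subset\R^N\setminus\{0\}$ let $\delta_\Gamma(t,u)$ be the minimum of
$1$ and the cylindrical distance from $(t,u)$ to $\Gamma$, and let
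$\hd_\Gamma:=\max\{\delta_\Gamma,1/d\}$. A {\em segment} with direction
$w\in\IS^n$ is a set $I\times\{w\}$, where $I$ is a closed interval, possibly a
point or a half-line.

To $\Sigma\in\mcA$ we associate $Z=\{z:(1,z)\in\Sigma\}$. The equality
$\msC(\bar x)=\kappa$ means that $\dist(0,Z)=e^{t_0}$, where
$t_0:=-\frac12\ln(\kappa^2-1)$. An example, of degree $2$, is the sphere
$Z_0:=\{t=t_0\}$.

\begin{lemma}\label{lem:chart}
For $\Sigma\in\mcA$ and $z\notin Z\cup\{0\}$,
$$
  \ln\msC(x)=\ln\frac1{\sin\alpha+1/\kappa}+\ln\frac1{\delta_Z(t,u)}
  +\Oh\big(1+\ln(1+\|z\|)\big).
$$
\end{lemma}

\begin{proof}
Let $\Delta=\min\{1,\dist(z,Z)\}$ and $\e=\dist((1,z),\Sigma)\le\dist(z,Z)$. If
$\e\le\frac12$ and $(1+v_0,z+v)$ is a nearest point of $\Sigma$, then
$(z+v)/(1+v_0)\in Z$ is within $2\e\sqrt{1+\|z\|^2}$ of $z$. So
$\Delta\le2\e\sqrt{1+\|z\|^2}$, and this is trivial for $\e>\frac12$. Therefore
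$$
  1/\Delta\le\msC(x)\le2(1+\|z\|^2)/\Delta .
$$
Put $R=\|z\|+e^{t_0}$ and $\delta=\min\{1,\dist(z,Z)/\|z\|\}$. If
$\|z\|\le e^{t_0}/2$, then $\delta=1$ and $\dist(z,Z)\asymp R$. Otherwise
$\dist(z,Z)\le R\le3\|z\|$, and so $\dist(z,Z)\asymp\delta R$. In both cases
$\Delta$ agrees with $\delta\min\{1,R\}$ up to a factor $c(1+\|z\|)$. Finally,
$\min\{1,R\}\asymp\sin\alpha+1/\kappa$, and $\delta\asymp\delta_Z$
by~\eqref{eq:cyl}.
\end{proof}

We will use the tail estimate of~\cite{BCL}, as stated in~\cite[Thm.~2.1]{CHL}: for
$\Sigma\in\mcA$ and $T>0$,
\begin{equation}\label{eq:BCL}
  \Prob_\theta\{\msC(x)\ge T\}\le\frac{13Nd}{T\sin\theta}.
\end{equation}
(It is given there for $T\sin\theta\ge(2d+1)N$, and it is trivial otherwise.)

\begin{lemma}\label{lem:P}
The uniform distributions on the caps $B_\IS(\bar x,\theta)$ have the following
properties.
\begin{description}
\item[(P1)] The direction $u$ has law $\mu$ and is independent of $t$. The law of
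$t$ increases stochastically with $\theta$, and it is dominated by the law of $t$
for $x$ uniform in $\IS^N$.
\item[(P2)] $\Prob_\theta\{\delta_Z\le\e\}\le cNd\,\e$ for all $\Sigma\in\mcA$ and
$\e>0$.
\item[(P3)] There is an increasing map $\tau\mapsto\theta(\tau)$ on $(-\infty,0]$
such that $\Prob_{\theta(\tau)}\{|t-\tau|>a\}\le ce^{-a/2}$ for all $a\ge0$.
\end{description}
\end{lemma}

\begin{proof}
The cap is the half-sphere conditioned on $e^t\le\tan\theta$, which gives (P1). If
$\delta_Z\le\e<1$, then~\eqref{eq:cyl} gives
$\msC(x)\ge\sqrt{1+\|z\|^2}/(e\,\e\|z\|)\ge1/(e\,\e\sin\theta)$, so (P2) follows
from~\eqref{eq:BCL}. For (P3) take $\theta=\arctan e^\tau\le\pi/4$. Then
$t\le\tau$, and $t<\tau-a$ implies $\alpha\le\frac4\pi e^{-a}\theta$. This event
has probability at most $\frac4\pi e^{-a}$, because $\alpha$ has an increasing
density on $[0,\theta]$.
\end{proof}

We draw some consequences. If $g_0\in\R$ and $g\in\R^N$ are independent standard
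Gaussians, (P1) gives
$\Exp_\theta\ln(1+\|z\|)\le\Exp\ln(1+\|g\|/|g_0|)=\Oh(\ln N)$. By (P2),
$\Exp_\theta\ln(\hd_Z/\delta_Z)=\Oh(\ln N)$. Lemma~\ref{lem:chart} thus yields
\begin{equation}\label{eq:X}
  X_\Sigma(\theta)=\Exp_\theta\ln(1/\hd_Z)+\Oh(\ln N).
\end{equation}
Using (P3) in place of (P1) we get, for $\tau\le0$,
\begin{equation}\label{eq:Xsharp}
  X_\Sigma(\theta(\tau))=\Exp_{\theta(\tau)}\ln(1/\delta_Z)+\Oh(1).
\end{equation}
Also, (P2) with $d=2$ gives
\begin{equation}\label{eq:Z0}
  \Exp_\theta\ln(1/\delta_{Z_0})=\Oh(\ln N),\qquad\text{where}\quad
  \delta_{Z_0}=\min\{1,|t-t_0|\}.
\end{equation}
Finally, $B(\theta(\tau))=-\ln(e^\tau+1/\kappa)+\Oh(1)$ by (P3), and
$-\ln2\le B(\theta)\le B(\theta(0))$ for $\theta\ge\theta(0)$ by (P1). This is the
estimate in~\eqref{eq:B}.

\section{The uniform case}\label{sec:uniform}

\subsection{All local analyses}

A random function $\omega:\R\to[1/d,1]$, defined on any probability space, is
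{\em admissible} if
\begin{description}
\item[(A1)] $\omega$ is $1$-Lipschitz and $\omega(t)\ge\min\{1,t_0-t\}$ for all $t$;
\item[(A2)] $\Exp\,\TV(\omega^{-n})\le d^N$.
\end{description}
We associate to it the deterministic function
$s_\omega(t):=\Exp\ln(1/\omega(t))$. One may think of $\omega$ as the relative
distance to $\Sigma$ along a random ray leaving $\bar x$.

\begin{theorem}\label{thm:all}
Let $N,d\ge2$ and $1<\kappa<\infty$.
\begin{enumerate}
\item[(i)] For every $\Sigma\in\mcA$ there is an admissible $\omega$ such that
\begin{equation}\label{eq:all}
  |X_\Sigma(\theta)-\Exp_\theta\,s_\omega(t)|\le c\ln N\qquad\text{for all }\theta.
\end{equation}
\item[(ii)] For every admissible $\omega$ there is $\Sigma\in\mcA$ such
that~\eqref{eq:all} holds.
\end{enumerate}
\end{theorem}

Both parts go through unions of segments. The first two lemmas lead from $\Sigma$
to $\omega$.

\begin{lemma}\label{lem:segments}
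For $\Sigma\in\mcA$ there is a union $\Gamma\subset\{t\ge t_0\}$ of at most
$(8N^2d)^N$ segments such that $|\delta_\Gamma-\delta_Z|\le\sqrt N/d$.
\end{lemma}

\begin{proof}
Consider the hyperplanes $z_j=\frac idz_l$, for $j\ne l$ and integers $|i|\le d$.
There are at most $3N^2d$ of them. In each open cell of their complement, one fixed
coordinate $z_l$ has the largest modulus and a constant sign, and each $z_j/z_l$
stays in an interval of length $1/d$. Radial projection to $\IS^n$ is $1$-Lipschitz
outside the unit ball, so two directions in the same cell are within $\sqrt N/d$.
Rotate the hyperplanes so that they miss a countable dense subset of $Z$, and let
$G$ be the product of their equations. Then $Z'=Z\setminus\{G=0\}$ is dense in $Z$.

By~\cite[Thm.~3]{Milnor}, a subset of $\R^N$ given by weak polynomial inequalities
whose degrees add up to $\Delta$ has at most $\frac12(2+\Delta)(1+\Delta)^{N-1}$
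connected components. Write $Z=\{F=0\}$. Finitely many points in distinct
components of $Z'$ lie, for small $\eta>0$, in distinct components of
$\{-F^2\ge0,\ G^2-\eta\ge0\}$. Here $\Delta\le7N^2d$, so $Z'$ has at most
$(8N^2d)^N$ components. Each lies in one cell. Replace it by $I\times\{w\}$, where
$I$ is the closure of the range of $t$ on the component and $w$ is the direction of
one of its points. The resulting set is within cylindrical Hausdorff distance
$\sqrt N/d$ of $Z$.
\end{proof}

The obvious candidate for $\omega$ is now $\hd_\Gamma(\cdot,u)$ with $u$ random.
But then a segment may contribute to (A2) once for each of $J$ resolutions. We
therefore discard the resolutions at which a segment is isolated.

\begin{lemma}\label{lem:prune}
Let $\Gamma\subset\{t\ge t_0\}$ be a union of $m\le(8N^2d)^N$ segments. There is an
admissible $\omega$ such that, for all $t$,
$$
  s_\omega(t)=\Exp_{u\sim\mu}\ln\big(1/\hd_\Gamma(t,u)\big)+\Oh(\ln N).
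$$
\end{lemma}

\begin{proof}
Let the segments be $I_i\times\{w_i\}$, where $I_i$ has endpoints
$a_i\le b_i\le\infty$ and $a_1\le\dots\le a_m$. The function $\omega$ will depend
on $u\sim\mu$ and on an independent $\xi$, uniform in $[0,1]^n$. We condition on
the index and the sign of the coordinate of $u$ of largest modulus. The $2N$ cases
are treated alike, so assume $u_N=\max_l|u_l|$. Then $y=(u_1,\dots,u_n)/u_N$ has a
density on $[-1,1]^n$ proportional to $(1+\|y\|^2)^{-N/2}$, hence bounded by
$N^{N/2}\le N^n$. For those $w_i$ whose last coordinate is positive, define
$y_i\in\R^n$ in the same way.

The {\em cubes of level} $j\in\{0,\dots,J\}$ are the sets $\xi+2^{-j}(v+[0,1)^n)$,
$v\in\Z^n$. Let $Q_j(y)$ be the one containing $y$. The index $i$ is {\em present}
at time $t$ in a cube $Q$ of level $j$ if $y_i\in Q$ and $\dist(t,I_i)\le2^{-j}$. A
cube is {\em occupied} if some index is present in it, and then its parent is
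occupied too. A cube of level less than $J$ is {\em branching} if at least two of
its children are occupied. Let $h(t)$ be the largest $j$ for which $Q_j(y)$ is
occupied at time $t$, and $g(t)$ the largest for which it is branching, with value
$0$ if there is none. Thus $g\le h$.

\smallskip
{\em Step 1: $\Exp_\xi h(t)\ge\log_2(1/\e)-c\ln N$, where $\e=\hd_\Gamma(t,u)$.}
We claim that $\Prob_\xi\{h(t)<j\}\le2N^{3/2}2^j\e$ for $1\le j\le J$. We may
assume that the right-hand side is less than $1$. Then there is $i$ with
$\dist(t,I_i)\le\e<2^{-j}$ and $\|u-w_i\|\le\e<1/(2\sqrt N)$. Since
$u_N\ge1/\sqrt N$, the last coordinate $w_{i,N}$ is at least $1/(2\sqrt N)$, and
$$
  \|y-y_i\|\le\frac{\sqrt{1+\|y\|^2}}{w_{i,N}}\,\|u-w_i\|\le2N\e .
$$
If $h(t)<j$, then $y$ and $y_i$ lie in different cubes of level $j$. This has
probability at most $2^j\|y-y_i\|_1$, which proves the claim. Now add the bounds
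$\min\{1,2N^{3/2}2^j\e\}$ over $1\le j\le\log_2(1/\e)$.

\smallskip
{\em Step 2: $\Exp_y(h(t)-g(t))\le c\ln N$ for all $t$ and $\xi$.}
Let $\mathcal Q$ be the set of cubes that meet $[-1,1]^n$ and have exactly one
occupied child. Remove that child from each $Q\in\mathcal Q$. The remaining sets
are pairwise disjoint, because a member of $\mathcal Q$ properly contained in $Q$
is occupied and so lies in the removed child. They are contained in $[-2,2]^n$.
Hence $\sum_{Q\in\mathcal Q}\vol Q\le2\cdot4^n$.

Suppose $h-g\ge l+1$ with $l\ge1$. Then $Q_{g+1}(y),\dots,Q_{g+l}(y)$ belong to
$\mathcal Q$. So $Q_{g+1}(y)$ has a unique occupied descendant $l$ levels below it,
and this descendant contains $y$. It follows that
$$
  \Prob_y\{h-g\ge l+1\}\le N^n\sum_{Q\in\mathcal Q}2^{-ln}\vol Q
  \le2\,(4N2^{-l})^n .
$$
Summing the minimum of $1$ and this bound over $l$ finishes the step.

\smallskip
{\em Step 3: there are at most $m$ episodes.}
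Fix $\xi$. The times at which a cube $Q$ is branching form a finite union of closed
intervals, bounded below. An {\em episode} is a pair $(Q,T)$ where $T$ is a
connected component of this set. Let $j$ be the level of $Q$ and $\tau=\min T$. For
each child of $Q$ occupied at time $\tau$ take the least index present in it, and
let $i'<i$ be the two smallest of these indices. We charge the episode to $i$. We
have
$$
  \tau=a_i-2^{-j-1},
$$
since otherwise both $i$ and $i'$ would be present in their children shortly before
$\tau$. So $i$ and $j$ determine the episode.

Assume that $i$ is charged at two levels $j<l$, and let $i'<i$ be its partner at
level $l$. Then $y_{i'}\in Q_l(y_i)\subset Q_{j+1}(y_i)$, $a_{i'}\le a_i$, and
$b_{i'}\ge a_i-2^{-l}\ge a_i-2^{-j}$. Hence $i'$ is present in $Q_{j+1}(y_i)$ at
time $a_i-2^{-j-1}$. This contradicts the choice of $i$ at level $j$. Each index is
therefore charged at most once.

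\smallskip
{\em Step 4: the function $\omega$.}
Let $K=128N^5$. Define $\omega(t)$ as the minimum of $1$ and of the numbers
$K2^{-j}+\dist(t,T)$, over all episodes $(Q,T)$ with $y\in Q$, where $j$ is the
level of $Q$. This function is $1$-Lipschitz and at least $1/d$. For such an
episode and $t'\in T$ the cube $Q$ is occupied, so
$\delta_\Gamma(t',u)\le\sqrt N2^{-j}$. As $\delta_\Gamma$ is $1$-Lipschitz in $t$,
we get
$$
  \hd_\Gamma(t,u)\le\omega(t)\le K2^{-g(t)} .
$$
The first inequality gives (A1). Together with Steps 1 and 2, the two inequalities
give the formula for $s_\omega$.

Finally, $\omega^{-n}$ is the maximum of $1$ and of unimodal functions of heights
$(2^j/K)^n$, and the variation of a maximum is at most the sum of the variations. A
cube of level $j$ contains $y$ with probability at most $N^n2^{-jn}$. By Step 3,
$$
  \Exp\,\TV(\omega^{-n})\le2m\Big(\frac NK\Big)^n
  \le2\,(64N^4)^nd^N\Big(\frac NK\Big)^n\le d^N .\qedhere
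$$
\end{proof}

The next three lemmas lead back from $\omega$ to $\Sigma$.

\begin{lemma}\label{lem:deform}
Let $G,P$ be real polynomials on $\R^N$ of degree at most $2r$, with $G\ge0$ and
$G\not\equiv0$. Assume that $\Gamma=\{G=0,\ P<0\}$ is bounded and non-empty. Then
there are polynomials of degree at most $2r+2$ whose zero sets are arbitrarily
close to $\Gamma$ in Hausdorff distance.
\end{lemma}

\begin{proof}
Let $\e>0$ and let $V\subset\Gamma$ be finite and $\e$-dense. Choose $\eta>0$ so
that $P_1=P+\eta(1+\|z\|^2)^{r+1}$ is negative on $V$. The set
$\Omega=\{P_1\le0\}$ is compact, and $\Omega\cap\{G=0\}\subset\Gamma$. For
$\zeta>0$, the zeros of $F=G+\zeta P_1$ lie in $\Omega$ and satisfy
$G\le\zeta\max_\Omega|P_1|$. For small $\zeta$ they are therefore within $\e$ of
$\Gamma$. Conversely, $F(v)<0$ for $v\in V$. Within $\e$ of $v$ there is a point
where $G>0$, and there $F>0$ for small $\zeta$. So $F$ has a zero within $\e$ of
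$v$.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $\Gamma$ be a union of $m\ge1$ compact segments with $m'$ distinct directions.
If $D\ge1$ and $m'+m/D\le R:=\binom{D+n}{n}$, then there are polynomials of degree
at most $4D+2$ whose zero sets are arbitrarily close to $\Gamma$ in Hausdorff
distance.
\end{lemma}

\begin{proof}
Distribute the segments into $R$ groups, some possibly empty, so that the $i$th
group has at most $D$ segments, all with the same direction $w_i$. After slightly
enlarging and merging them, we may assume that the segments in a group are disjoint
and have positive length.

Forms of degree $D$ in $N$ variables make up a space of dimension $R$, and no
non-zero form vanishes on an open subset of $\IS^n$. So we can move
$w_1,\dots,w_R$ in turn, as little as we wish, to make the evaluations at these
points linearly independent. Let $Q_1,\dots,Q_R$ be the dual basis of forms. Let
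$p_i$ be a univariate polynomial of degree at most $2D$ such that $p_i(\lambda)<0$
exactly when $\lambda w_i$ is in the relative interior of a segment of the $i$th
group. Put
$$
  G=\sum_iQ_i(z)^2\big(\|z\|^2-\langle z,w_i\rangle^2\big),\qquad
  P=\sum_iQ_i(z)^2\,p_i(\langle z,w_i\rangle).
$$
The only common zero of the $Q_i$ is the origin, so $\{G=0\}$ is the union of the
lines $\R w_i$. Moreover $P(\lambda w_i)=\lambda^{2D}p_i(\lambda)$. Now apply
Lemma~\ref{lem:deform} with $r=2D$.
\end{proof}

In the next lemma $K=2^p$ denotes the power of $2$ in $[3200N,6400N)$.

\begin{lemma}\label{lem:nets}
Let $d\ge K$, let $\omega$ be admissible, and let $t_1>t_0$. There is a union
$\Gamma\subset\{t_0\le t\le t_1\}$ of at most $4d(12d/K)^n$ segments, with at most
$(12d/K)^n$ directions, such that
$$
  \Exp_{u\sim\mu}\ln\big(1/\hd_\Gamma(t,u)\big)=s_\omega(t)+\Oh(\ln N)
  \qquad\text{for }t\in[t_0,t_1].
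$$
\end{lemma}

\begin{proof}
Let $\psi(v)=\min\{1,v_+\}$ and, for $j\in\Z$,
$$
  f_j(t):=\Exp\,\psi\big(\log_2(1/\omega(t))-j\big).
$$
These functions are continuous, decrease with $j$, vanish for $j>J$, and satisfy
$\sum_{j\ge0}f_j=s_\omega/\ln2$. For $0\le v\le v'$ we have
$$
  \sum_{j\ge0}2^{jn}\big(\psi(v'-j)-\psi(v-j)\big)
  =\int_v^{v'}2^{n\lfloor r\rfloor}\,dr\le2\,(2^{nv'}-2^{nv}),
$$
so (A2) gives
\begin{equation}\label{eq:budget}
  \sum_{j\ge0}2^{jn}\TV(f_j)\le2d^N .
\end{equation}
If $|t-t'|\le2^{-j}$ and $\omega(t')<2^{-j}$, then $\omega(t)<2^{-j+1}$. Hence
\begin{equation}\label{eq:slow}
  f_j(t')\le f_{j-2}(t)\qquad\text{whenever }|t-t'|\le2^{-j}.
\end{equation}

We need some facts on $\IS^n$, with distances measured in $\R^N$. For
$\lambda\le1$, packing balls of radius $\lambda/2$ in a shell shows that a
$\lambda$-separated set has at most $2N(3/\lambda)^n\le(12/\lambda)^n$ points. So a
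cap of radius $\lambda$ has measure at least $(\lambda/12)^n$. Its measure is at
most $\lambda^n$, since a cap of angle $\vartheta\le\pi/2$ has measure at most
$\frac12\sin^n\vartheta$~\cite[Lem.~2.34]{Condition}. The function
$\varphi(u)=\mu\{v:v_1\le u_1\}$ is uniformly distributed on $[0,1]$. Its
derivative with respect to the polar angle is at most
$1/\int_0^\pi\sin^{n-1}\le n/2$ in modulus, so $\varphi$ is $N$-Lipschitz.

Let $W_0\subset W_1\subset\cdots$ be such that $W_j$ is a maximal
$2^{-j}$-separated subset of $\IS^n$, and define
$$
  \Gamma:=\bigcup_{j=0}^{J-p}\big\{(t,w):\ t\in[t_0,t_1],\ w\in W_j,\
  f_{j+p}(t)\ge\varphi(w)\big\}.
$$
There are at most $|W_{J-p}|\le(12d/K)^n$ directions. A pair $(j,w)$ contributes at
most $1+\#f_{j+p}^{-1}(\varphi(w))$ segments. Apply one uniformly random rotation
to all the $W_j$. By Banach's formula $\int\#f^{-1}(v)\,dv=\TV(f)$
and~\eqref{eq:budget}, the expected number of segments is at most
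$$
  \sum_{j=0}^{J-p}12^n2^{jn}\big(1+\TV(f_{j+p})\big)
  \le\Big(\frac{12}K\Big)^n(2d^n+2d^N)\le4d\Big(\frac{12d}K\Big)^n .
$$
We fix a rotation for which this bound holds, and we fix $t\in[t_0,t_1]$.

\smallskip
{\em Lower bound.} If $j\le J-p$ and $\varphi(u)\le f_{j+p}(t)-N2^{-j}$, then the
point $w\in W_j$ nearest to $u$ satisfies $(t,w)\in\Gamma$, and so
$\hd_\Gamma(t,u)\le2^{-j}$. Since $p=\Oh(\ln N)$,
$$
  \Exp_u\log_2(1/\hd_\Gamma)\ge
  \sum_{j=1}^{J-p}\big(f_{j+p}(t)-\min\{1,N2^{-j}\}\big)
  \ge\frac{s_\omega(t)}{\ln2}-c\ln N .
$$

{\em Upper bound.} The numbers $\chi_j=f_{j-2}(t)+N2^{-j}$ decrease to $0$, and
$\chi_0>1$. For almost every $u$ there is thus a unique $q=q(u)\ge1$ with
$\chi_q<\varphi(u)\le\chi_{q-1}$, and
$$
  \Exp_uq(u)=\sum_{j\ge0}\min\{1,\chi_j\}\le\frac{s_\omega(t)}{\ln2}+c\ln N .
$$
If $(t',w)\in\Gamma$ is within $2^{-q}$ of $(t,u)$, then $w\in W_q$. Otherwise it
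would come from a level $j>q$, and~\eqref{eq:slow} would give
$\varphi(u)\le\varphi(w)+N2^{-q}\le f_q(t')+N2^{-q}\le\chi_q$.

Now fix $q,l\ge1$ and let $U$ be the set of $u$ with $q(u)=q$ and
$\delta_\Gamma(t,u)\le2^{-q-l}$. We have just seen that $U$ is covered by the caps
of radius $2^{-q-l}$ that meet $U$ and are centered in $W_q$. The open caps of
radius $2^{-q-1}$ with the same centers are disjoint, and they lie in
$\{\chi_q-N2^{-q}\le\varphi\le\chi_{q-1}+N2^{-q}\}$. Hence
$$
  \mu(U)\le(24\cdot2^{-l})^n\big(\mu\{u:q(u)=q\}+2N2^{-q}\big).
$$
Summing over $q$ we obtain
$$
  \mu\big\{\log_2(1/\delta_\Gamma)\ge q(u)+l\big\}\le(1+2N)(24\cdot2^{-l})^n
  \le(120\cdot2^{-l})^n .
$$
So $\Exp_u\log_2(1/\hd_\Gamma)\le\Exp_uq(u)+c$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) Take $\Gamma$ from Lemma~\ref{lem:segments}. The functions $\hd_\Gamma$ and
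$\hd_Z$ agree up to a factor $1+\sqrt N$. The claim follows from
Lemma~\ref{lem:prune}, the independence of $t$ and $u$, and~\eqref{eq:X}.

(ii) If $d<K=2^p$, take $Z=Z_0$; both terms in~\eqref{eq:all} are then
$\Oh(\ln N)$. Assume $d\ge K$. By (P1) there is $t_1>t_0$ with
$\Prob_\theta\{t>t_1\}\le1/\ln d$ for all $\theta$. Take $\Gamma$ from
Lemma~\ref{lem:nets}. Both $s_\omega(t)$ and $\ln(1/\hd_\Gamma)$ lie in
$[0,\ln d]$, and for $t<t_0$ both are at most $\ln(1/\delta_{Z_0})$.
By~\eqref{eq:Z0},
\begin{equation}\label{eq:Gamma}
  \Exp_\theta\ln(1/\hd_\Gamma)=\Exp_\theta\,s_\omega(t)+\Oh(\ln N).
\end{equation}
Let $D=\lfloor d/4\rfloor-1\ge d/8$. In the notation of Lemma~\ref{lem:realize},
$$
  m'+\frac mD\le33\Big(\frac{12d}K\Big)^n\le\Big(\frac d{8N}\Big)^n
  \le\binom{D+n}n .
$$
As $\Gamma$ is compact and misses the origin, that lemma gives a polynomial of
degree at most $d-2$ whose zero set $Z_1$ is within cylindrical Hausdorff distance
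$1/(2d)$ of $\Gamma$. (If $\Gamma$ is empty, take $Z_1$ empty.) The set
$Z=Z_0\cup e^{1/(2d)}Z_1$ is the zero set of a polynomial of degree at most $d$,
and $\dist(0,Z)=e^{t_0}$. Homogenizing, we get $\Sigma\in\mcA$. Since $\delta_Z$ is
within $1/d$ of $\min\{\delta_\Gamma,\delta_{Z_0}\}$,
$$
  \big|\ln(1/\hd_Z)-\ln(1/\hd_\Gamma)\big|\le\ln2+\ln(1/\delta_{Z_0}).
$$
Now~\eqref{eq:all} follows from~\eqref{eq:X}, \eqref{eq:Z0} and~\eqref{eq:Gamma}.
\end{proof}

\subsection{The price of accuracy}

\begin{theorem}\label{thm:price}
Let $N,d\ge2$, $k\ge1$ and $1<\kappa<\infty$. Then $\msE_k\le\Phi(k)+c\ln N$. There
is an absolute constant $c_0$ such that, if
\begin{equation}\label{eq:kappa}
  \ln\kappa\ge c_0\,k\ln\ln(Nd),
\end{equation}
then also $\msE_k\ge\Phi(k)-c\ln N$.
\end{theorem}

By (P3) we can fix $a=c\ln\ln(Nd)$ so large that
\begin{equation}\label{eq:window}
  \Exp_{\theta(\tau)}\Big[\big(|t-\tau|+\ln(Nd)\big)\,
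  \mathbf 1_{\{|t-\tau|>a\}}\Big]\le1\qquad\text{for all }\tau\le0 .
\end{equation}
For $i\ge1$ put $\tau_i=-i(2a+4)$, $T_i=[\tau_i-a,\tau_i+a]$ and
$\theta_i=\theta(\tau_i)$. Consecutive intervals $T_i$ are at distance $4$. We
choose $c_0$ so that~\eqref{eq:kappa} implies $t_0\le\tau_k-a-2$. The lower bound
comes from the fact that the excess can be prescribed freely at the $\theta_i$.

\begin{proposition}\label{prop:free}
Assume~\eqref{eq:kappa}. For all $v_1,\dots,v_k\in[0,\Phi(k)]$ there is
$\Sigma\in\mcA$ such that $|X_\Sigma(\theta_i)-v_i|\le c\ln N$ for $i=1,\dots,k$.
\end{proposition}

\begin{proof}
Consider the deterministic function
\begin{equation}\label{eq:bumps}
  \omega(t)=\min\Big\{1,\ \min_i\big(2e^{-v_i}+\dist(t,T_i)\big)\Big\}.
\end{equation}
It takes values in $[1/d,1]$ and satisfies (A1). Moreover
$\TV(\omega^{-n})\le\sum_{i:\,v_i>0}e^{nv_i}\le d^N$, because
$ke^{n\Phi(k)}\le d^N$ when $\Phi(k)>0$. On $T_i$ we have $|s_\omega-v_i|\le\ln2$,
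so $\Exp_{\theta_i}s_\omega=v_i+\Oh(1)$ by~\eqref{eq:window}. Apply
Theorem~\ref{thm:all}(ii).
\end{proof}

The upper bound comes from the following decomposition.

\begin{proposition}\label{prop:BV}
Let $\Sigma\in\mcA$ and $0\le E\le\ln d$, and let $\gamma$ be the right-hand side
of~\eqref{eq:all}. There is a function $Y$ of $\theta$ such that
$$
  \TV(Y)\le d^Ne^{-nE}\qquad\text{and}\qquad
  X_\Sigma-E-\gamma\le Y\le\Big(1-\frac E{\ln d}\Big)X_\Sigma+\gamma .
$$
\end{proposition}

\begin{proof}
Take $\omega$ from Theorem~\ref{thm:all}(i). Put
$s(t)=\Exp\,(\ln(1/\omega(t))-E)_+$ and $Y(\theta)=\Exp_\theta s(t)$. The two
inequalities follow from $v-E\le(v-E)_+\le(1-E/\ln d)v$ for $0\le v\le\ln d$. The
map $r\mapsto(\frac1n\ln r-E)_+$ is $e^{-nE}$-Lipschitz, so
$\TV(s)\le d^Ne^{-nE}$ by (A2). Finally, $Y(\theta)=\int_0^1s(t_r(\theta))\,dr$,
where the $r$-quantile $t_r(\theta)$ of $t$ is non-decreasing in $\theta$ by (P1).
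Hence $\TV(Y)\le\TV(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Assume~\eqref{eq:kappa}, and let $\gamma'=c\ln N$ be the error in
Proposition~\ref{prop:free}. Let $\mcH$ have error at most $E<\Phi(k)-2\gamma'$.
Given $S\subset\{1,\dots,k\}$, apply that proposition with $v_i=\Phi(k)$ for
$i\in S$ and $v_i=0$ otherwise. The corresponding $H\in\mcH$ satisfies
$H(\theta_i)\ge B(\theta_i)+\Phi(k)-\gamma'$ exactly for $i\in S$. So $\mcH$ has
pseudo-dimension at least $k$. This proves the lower bound.

We turn to the upper bound. If $k\le d$, the single function $B+\ln d+c\ln N$ will
do, by~\eqref{eq:X}. Let $k>d$ and apply Proposition~\ref{prop:BV} with
$E=\Phi(k)$, so that $\TV(Y)\le k$. Let $V(\theta)$ be the variation of $Y$ up to
$\theta$. The level sets of $\lfloor V/16\rfloor$ are at most
$q=\lfloor k/16\rfloor+1$ intervals. Replacing $Y$ by its supremum on each of them
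gives a step function $Y^*$ with $Y\le Y^*\le Y+16$. Then $H=B+Y^*+E+\gamma$
satisfies $L_\Sigma\le H\le L_\Sigma+E+2\gamma+16$.

It remains to see that the sums of $B$ and a step function with at most $q$ pieces
form a family of pseudo-dimension less than $k$. Fix $k$ points and thresholds. A
constant produces at most $l+1$ patterns on $l$ points. If $k<16$, then $q=1$ and
there are at most $k+1<2^k$ patterns. If $k\ge16$, then $k/q\ge8$. Choosing first
the number of points in each piece, we find at most
$$
  \binom{k+q}q\Big(1+\frac kq\Big)^q\le\Big(e\Big(1+\frac kq\Big)^2\Big)^q<2^k
$$
patterns.
\end{proof}

\begin{remark}
Some hypothesis like~\eqref{eq:kappa} is needed. By the concavity of the sine,
$\vol B_\IS(\bar x,\lambda\theta)\ge\lambda^N\vol B_\IS(\bar x,\theta)$ for
$\lambda\le1$. So $\Exp_\theta s_\omega$ is $(N\ln d)$-Lipschitz in $\ln\theta$,
and it vanishes for $\tan\theta\le e^{t_0-1}$. Its variation is thus at most
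$cN\ln d\,\ln(2\kappa)$. For $k$ beyond this value, step functions give
$\msE_k=\Oh(\ln N)$.
\end{remark}

\subsection{Oscillations}

For $0<\beta<\beta'<1$ let $U$ be the supremum of the integers $k$ for which there
are $\kappa$, $\Sigma\in\mcA(N,d,\kappa)$ and
$\vartheta_1<\vartheta_1'<\dots<\vartheta_k<\vartheta_k'$ with
$$
  X_\Sigma(\vartheta_i)\le\beta\ln d,\qquad X_\Sigma(\vartheta_i')\ge\beta'\ln d
  \qquad(1\le i\le k).
$$

\begin{theorem}\label{thm:osc}
There is $C=C(\beta,\beta')$ such that, for $N\ge2$ and $d\ge N^C$,
$$
  N^{-CN}\,d^{\,1+(N-1)\frac{1-\beta'}{1-\beta}}\ \le\ U\ \le\
  N^{CN}\,d^{\,1+(N-1)\frac{1-\beta'}{1-\beta}} .
$$
\end{theorem}

\begin{proof}
We take $C$ so large that both values of $E$ below lie in $[0,\ln d]$ and that the
number $r$ below is non-negative. Apply Proposition~\ref{prop:BV} with
$E=((\beta'-\beta)\ln d-2\gamma-1)/(1-\beta)$. Then
$$
  Y(\vartheta_i')-Y(\vartheta_i)\ge
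  (\beta'\ln d-E-\gamma)-(\beta\ln d-\beta E+\gamma)=1 .
$$
So $U\le d^Ne^{-nE}$, which gives the upper bound.

For the lower bound put $\gamma'=\gamma+2$ and
$$
  E=\frac{(\beta'-\beta)\ln d+2\gamma'}{1-\beta},\qquad
  r=\beta-\frac{\gamma'}{\ln d},\qquad k=\lfloor d^Ne^{-nE}\rfloor\ge d .
$$
Take $\kappa$ satisfying~\eqref{eq:kappa} with $2k$ in place of $k$. For $i\le2k$
let $v_i=E$ if $i$ is odd and $v_i=0$ if $i$ is even. With probability $1-r$ let
$\omega$ be the function~\eqref{eq:bumps}, and with probability $r$ let
$\omega(t)=\min\{1,\frac1d+(\tau_{2k}-a-t)_+\}$. In the first case
$\TV(\omega^{-n})\le ke^{nE}$, and in the second $\TV(\omega^{-n})\le d^n$. So
$\omega$ is admissible. By~\eqref{eq:window} and Theorem~\ref{thm:all}(ii) there is
$\Sigma\in\mcA$ with
$$
  \big|X_\Sigma(\theta_i)-r\ln d-(1-r)v_i\big|\le\gamma'\qquad(1\le i\le2k).
$$
Thus $X_\Sigma(\theta_i)\le\beta\ln d$ for even $i$, while
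$X_\Sigma(\theta_i)\ge\beta\ln d-2\gamma'+(1-\beta)E=\beta'\ln d$ for odd $i$. As
$\theta_{2k}<\dots<\theta_1$, we get $U\ge k$.
\end{proof}

\subsection{Small degrees}

Replacing segments by pieces of affine subspaces of codimension $m$ gives a lower
bound with no loss of order $\ln N$.

\begin{theorem}\label{thm:small}
Let $N\ge2$, $d\ge10$ and $D=\lfloor d/2\rfloor-3$, and assume~\eqref{eq:kappa}. If
$1\le m\le N$ and $R:=\binom{D+m}m\ge k$, then
$$
  \msE_k\ge\frac12\ln\frac Nm+\frac1m\ln\frac Rk-c .
$$
\end{theorem}

To obtain~\eqref{eq:lnln} take $m=\lceil\ln k\rceil$. The hypothesis there implies
$D\ge3m$, so that $R\ge(D/m)^m\ge k$.

\begin{proof}
Let $M=\lfloor R/k\rfloor\ge R/(2k)$ and $\Psi=\frac12\ln\frac Nm+\frac1m\ln M$.
Since $R\le(D+1)^m$, we have $\Psi\le\ln(Nd)$. As in the proof of
Theorem~\ref{thm:price}, it is enough to find, for each $S\subset\{1,\dots,k\}$, a
set $\Sigma\in\mcA$ with $X_\Sigma(\theta_i)\ge\Psi-c$ for $i\in S$ and
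$X_\Sigma(\theta_i)\le c$ for $i\notin S$.

We first use companding, a standard device in quantization, to find
$A\subset\R^m$ with at most $M$ points such that
\begin{equation}\label{eq:quant}
  \dist(y,A)\le12M^{-1/m}(1+\|y\|)^2\qquad\text{for all }y\in\R^m .
\end{equation}
Let $\lambda=3M^{-1/m}$. A maximal $\lambda$-separated subset of the open unit ball
that contains $0$ has at most $M$ points. Let $A$ be its image under
$v\mapsto v/(1-\|v\|)$, a map whose derivative has norm $(1-\|v\|)^{-2}$. The
preimage $v$ of $y$ satisfies $1-\|v\|=1/(1+\|y\|)$. If $2\lambda(1+\|y\|)\le1$,
the mean value inequality gives $\dist(y,A)\le4\lambda(1+\|y\|)^2$. Otherwise
$\dist(y,A)\le\|y\|\le2\lambda(1+\|y\|)^2$. This proves~\eqref{eq:quant}.

Let $\rho_i=e^{\tau_i}\sqrt{m/N}$ and $A_i=\rho_iA$. List the points of the sets
$A_i$, $i\in S$, and add further points to obtain $y_1,\dots,y_R$. Move them
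slightly so that they admit a Lagrange basis $Q_1,\dots,Q_R$ of the polynomials of
degree at most $D$ on $\R^m$. Then~\eqref{eq:quant} holds for each
$\rho_i^{-1}A_i$ with $13$ in place of $12$. If $y_l\in A_i$, let $p_l$ be a
quadratic polynomial such that $p_l(\|z\|^2)<0$ exactly when $\dist(t,T_i)<1$. For
the added points let $p_l=1$. With $y=(z_1,\dots,z_m)$, put
$$
  G=\sum_lQ_l(y)^2\|y-y_l\|^2,\qquad P=\sum_lQ_l(y)\,p_l(\|z\|^2).
$$
Both have degree at most $2D+2$. Since $\sum_lQ_l=1$,
$$
  \Gamma:=\{G=0,\ P<0\}=\bigcup_{i\in S}\{z:\ y\in A_i,\ \dist(t,T_i)<1\}.
$$
By Lemma~\ref{lem:deform} there is a polynomial of degree at most $2D+4\le d-2$
whose zero set $Z_1$ is within cylindrical Hausdorff distance $e^{-\Psi-a}$ of
$\Gamma$ (and is empty if $\Gamma$ is). The set $Z=Z_0\cup Z_1$ defines
$\Sigma\in\mcA$.

If $i\notin S$, then $\delta_Z=1$ for $t\in T_i$. By~\eqref{eq:window} and (P2),
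$$
  \Exp_{\theta_i}\ln\frac1{\delta_Z}\le\ln(Nd)\Prob_{\theta_i}\{t\notin T_i\}
  +\Exp_{\theta_i}\ln_+\frac1{Nd\,\delta_Z}\le c .
$$
If $i\in S$, then
$$
  \frac{\dist(y,A_i)}{\|z\|}\le
  W:=13\,e^{-\Psi}e^{\tau_i-t}\Big(1+\frac{\|y\|}{\rho_i}\Big)^2 .
$$
Suppose $t\in T_i$ and $W\le\frac12$. Moving $y$ to the nearest point of $A_i$
changes $t$ by at most $\ln2$, and so it gives a point of $\Gamma$.
By~\eqref{eq:cyl}, $\delta_Z\le2W+e^{-\Psi-a}\le3W$. The bound $\delta_Z\le3W$ is
trivial when $W>\frac12$. For $t\notin T_i$ we use $\ln(1/\delta_Z)\ge0$ and
$\ln\frac1{3W}\le\Psi+|t-\tau_i|$. With~\eqref{eq:window} this gives
$$
  \Exp_{\theta_i}\ln\frac1{\delta_Z}\ge\Exp_{\theta_i}\ln\frac1{3W}-1\ge\Psi-c .
$$
The last step holds because $\Exp_{\theta_i}|t-\tau_i|\le c$ and $\|y\|/\rho_i$ is
the product of $e^{t-\tau_i}$ and $\sqrt{N/m}\,\|(u_1,\dots,u_m)\|$, a variable of
mean square $1$. We conclude by~\eqref{eq:Xsharp}.
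\end{proof}

\section{The Gaussian case}

Now let $x\sim N(\bar x,\sigma^2\mathrm{Id})$ with $0<\sigma<\infty$. We put
$L_\Sigma(\sigma)=\Exp_\sigma\ln\msC(x)$ and
$B(\sigma)=-\Exp_\sigma\ln(\sin\alpha+1/\kappa)$, and we define $X_\Sigma$,
$\msE_k$ and $U$ from them as before. The admissible functions are unchanged.

\begin{theorem}\label{thm:gauss}
Theorems~\ref{thm:all}, \ref{thm:price}, \ref{thm:osc} and~\ref{thm:small} hold for
Gaussian perturbations, under the same hypotheses, with $\sigma$ in place of
$\theta$. Moreover,
$$
  B(\sigma)=\ln\frac1{\min\{1,\sigma\sqrt N\}+1/\kappa}+\Oh(1).
$$
\end{theorem}

\begin{proof}
The proofs of these theorems, and the estimate of $B$ at the end of Section~2, use
the distribution of $x$ only through (P1)--(P3). We check the three properties,
with $\sigma(\tau)=e^\tau/\sqrt N$. Write $x=(1+\sigma g_0,\sigma g)$, where
$g_0\in\R$ and $g\in\R^N$ are independent standard Gaussians. Then
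$z=g/(\sigma^{-1}+g_0)$.

\begin{description}
\item[(P1)] The law of $z$ is rotation invariant. For each $r>0$, the probability
that $|v+g_0|\le r$ decreases with $v\ge0$. So $\|z\|$ increases stochastically
with $\sigma$ and is dominated by $\|g\|/|g_0|$, which corresponds to $x$ uniform
in $\IS^N$.

\item[(P2)] By~\cite[Prop.~4.2]{CK}, for each $\sigma$ there is a probability
measure $\pi_\sigma$ on $(0,\frac\pi2]$ such that
$\Exp_\sigma f=\int\Exp_\theta f\,d\pi_\sigma(\theta)$ for every measurable $f\ge0$
that is invariant under non-zero scalings. Apply this to the indicator of
$\{\delta_Z\le\e\}$ and use Lemma~\ref{lem:P}.

\item[(P3)] For $\sigma=\sigma(\tau)\le1$ we have $t-\tau=\ln V_1-\ln V_2$, where
$V_1=\|g\|/\sqrt N$ and $V_2=|1+\sigma g_0|$. Both have second moment at most $2$.
Let $\e\le\frac12$. Chernoff's bound gives
$\Prob\{V_1\le\e\}\le(\sqrt e\,\e)^N\le c\e$. The density of $1+\sigma g_0$ on
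$[-\frac12,\frac12]$ is at most $e^{-1/(8\sigma^2)}/\sigma\le c$, so
$\Prob\{V_2\le\e\}\le c\e$ as well. Hence $\Prob\{|\ln V_j|>a/2\}\le ce^{-a/2}$ for
$j=1,2$ and all $a\ge0$.\qedhere
\end{description}
\end{proof}

\end{document}
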